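\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\KR}{\mathbb K}
\newcommand{\ST}{\mathbb S}
\newcommand{\mP}{\mathcal P}
\newcommand{\Diff}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ha}{\mathcal H_a}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\GM}{\mathcal S}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

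\title[Convexification by transport transforms]{Which signal classes can a transport transform make convex?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The cumulative distribution transform makes the signal classes generated by a group of deformations of the line convex whenever the group is convex. For the linear optimal transport transform in dimension $d\ge2$, the same mechanism works only for translations and isotropic scalings. We determine what can be achieved by \emph{any} transform that represents a signal by a transport map from a reference. In every dimension, a group of diffeomorphisms is convexified by some such transform if and only if it is convex on compact sets. The proof attaches a cumulative distribution function to each convex group. Among transforms that convexify translations and scalings, we show that the Knothe--Rosenblatt transforms dominate all those that are continuous in $L^1$, and that an explicit new family dominates all those that are continuous in the Wasserstein distance. For images, Wasserstein continuity leaves exactly two kinds of models: separate warps of two coordinates, and polynomial shears of bounded degree combined with scalings of the axes. We also classify the convex groups of the line up to closure.
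\end{abstract}

\keywords{convexity, transport transforms, convex groups, triangular maps, classification}
\maketitle

\section{Introduction}

A transport transform replaces a normalized non-negative signal $p$ by a map $\widehat p$ that carries a fixed reference $r$ to $p$. The main examples are the cumulative distribution transform (CDT) on the line \cite{park} and the linear optimal transport transform (LOT) in higher dimensions \cite{wang}. Both are used for estimation and classification of signals and images; see the survey \cite{survey}. Their success is usually explained by convexity. The deformed copies of a template form a curved set in signal space, but their transforms may form a convex set, and then linear classifiers and least squares apply.

This explanation covers very rich deformations of one-dimensional signals, and very few deformations of images. One would like to know whether the loss comes from choosing the optimal map, or whether every way of encoding an image by a transport map suffers from it. This paper answers that question.

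\subsection{An overview of earlier work}
Aldroubi, Li and Rohde \cite{ALR} study the classes obtained by applying a set of diffeomorphisms to a template, which they call algebraic generative models. Their convexity results rest on the \emph{composition property}
\begin{equation}\label{comp}
\widehat{h_\#p}=h\circ\widehat p ,
\end{equation}
where $h_\#p$ is the push-forward of $p$. The CDT satisfies \eqref{comp} for every increasing $h$, so it convexifies every convex group. For $d\ge2$, the only gradients of convex functions for which the LOT satisfies \eqref{comp} for all $p$ are those in the group $\Ha$ of translations and isotropic scalings \cite[Theorem 4.4]{ALR}. In \cite[Section 5.2]{ALR} they ask for a classification of the convex groups of the line. They also ask whether convex classes can be obtained without \eqref{comp}, or without convexity of the deformations.

Moosm\"uller and Cloninger \cite{MC} prove linear separability for the LOT under small perturbations of $\Ha$. Khurana, Kannan, Cloninger and Moosm\"uller \cite{KKCM} obtain \eqref{comp} for coordinatewise warps in an orthonormal frame, provided that the reference is matched to the template. All these works use optimal maps. The classical alternative is the triangular map of Knothe \cite{knothe} and Rosenblatt \cite{rosenblatt}. Its continuity in total variation is proved in \cite{BKM}. Beiglb\"ock, Pammer and Posch \cite{BPP} show that it embeds probability measures onto a convex subset of a Lebesgue space, and identify the induced topology. De Lara and Ganassali \cite{DG} compare it with the optimal map. We know of no earlier work that determines the convexifying power of all transport transforms.

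\subsection{Contributions}
We say that a transform \emph{convexifies} a set of deformations if it maps the class of every template onto a convex set.

\subsubsection{The convexity condition in every dimension}
A group of diffeomorphisms of $\R^d$ is convexified by some transport transform if and only if it is convex on compact sets (Theorem \ref{main}). The one-dimensional criterion therefore holds in all dimensions, once the transform is adapted to the group. Necessity needs no regularity of the transform. For continuous transforms, the composition property is necessary too (Theorem \ref{necessity}).

\subsubsection{The best continuous and the best stable transforms}
Consider a transform that convexifies $\Ha$. If it is continuous in $L^1$, then a single Knothe--Rosenblatt transform convexifies everything that it does (Theorem \ref{universal}). If it is continuous in the Wasserstein distance, then the same is true of one member of an explicit family $\ST_{k,N}$ of transforms, which are themselves Wasserstein continuous (Theorem \ref{stable}). Both theorems list all the sets of deformations that can occur, whether or not they are groups.

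\subsubsection{Convex groups of the line}
Apart from the affine group, every closed convex group on $\R$ is defined by fixing a closed set and commuting with a family of affine maps (Theorem \ref{line}).

\subsubsection{Practical implications}
When a group is convexified, finite samples from two different classes are strictly separated by a hyperplane in the transform domain. The transforms $\ST_{k,N}$ give this guarantee for anisotropic scalings and shears, or for arbitrary increasing warps of each coordinate, with any template and any reference. They require $k$ one-dimensional distribution functions, $d-k$ polynomial regressions and one optimal transport map. They also require a choice of axes, and some such choice is unavoidable (Corollary \ref{isotropy}).

\subsection{Paper organization}
Section \ref{prelim} fixes the definitions. Section \ref{oneD} treats the line, Section \ref{multiD} proves the general criterion, and Section \ref{regular} treats continuous and stable transforms. In each of these three sections the proofs follow the statements and examples. Section \ref{summary} lists the results and some open questions.

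\section{Preliminaries, Notation and Model Assumptions}\label{prelim}

\subsection{Signals and algebraic generative models}
Let $\mP_d$ be the set of compactly supported probability densities on $\R^d$. We identify a density with its measure and fix a reference $r\in\mP_d$. Let $\Diff$ be the group of $C^1$ diffeomorphisms of $\R^d$, and let
\[
\Ha=\{x\mapsto ax+u \mid a>0,\ u\in\R^d\}.
\]
A template $p\in\mP_d$ and a nonempty set $\W\subset\Diff$ generate the class
\[
\GM_{p,\W}=\{h_\#p\mid h\in\W\}.
\]
The signal $p_h$ of \cite{ALR} is $(h^{-1})_\#p$, so our $\W$ is their $\W^{-1}$. For groups there is no difference.

We call $\W$ \emph{convex on compact sets} if for all $h_0,h_1\in\W$, all $t\in[0,1]$ and every compact set $K$, some $h\in\W$ agrees with $(1-t)h_0+th_1$ on $K$. This is the form of convexity that compactly supported signals can detect.

\begin{lemma}\label{orbits}
Let $\cH\subset\Diff$ be a group that is convex on compact sets. Then every orbit $O=\{(h(x_1),\dots,h(x_n))\mid h\in\cH\}$ is convex and is open in its affine hull.
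\end{lemma}

\begin{proof}
Convexity is clear, so $O$ has a relative interior point. By invariance of domain, homeomorphisms of $O$ preserve its relative interior. The group $\cH$ acts transitively on $O$ by homeomorphisms.
\end{proof}

\subsection{Transport transforms}

\begin{definition}
A \emph{transport transform} is any map $\T:\mP_d\to L^2(r;\R^d)$, written $\T(p)=\widehat p$, such that $\widehat p_\#r=p$ for all $p$. It \emph{convexifies} $\W$ if $\widehat\GM_{p,\W}=\T(\GM_{p,\W})$ is convex for every $p\in\mP_d$. Its \emph{composition group} $\Gamma(\T)$ is the group of all $h\in\Diff$ that satisfy \eqref{comp} for every $p\in\mP_d$.

We call $\T$ \emph{continuous} if $\widehat p_n\to\widehat p$ in $L^2(r)$ whenever $p_n,p\in\mP_d$ are supported in a common ball and $p_n\to p$ in $L^1$. We call $\T$ \emph{stable} if the same holds with weak convergence of measures in place of $L^1$ convergence.
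\end{definition}

On a ball, weak convergence is convergence in the Wasserstein distance. Stable transforms are continuous.

If $\W\subset\Gamma(\T)\circ h_0$ for some $h_0\in\Diff$, then
\begin{equation}\label{linear}
\T(h_\#p)=h\circ h_0^{-1}\circ\T\big((h_0)_\#p\big)\qquad(h\in\W).
\end{equation}
The right side is linear in $h$ and depends only on $h|_{\supp p}$. So in this case $\T$ convexifies $\W$ as soon as $\W$ is convex on compact sets. This is the argument used in \cite{park,ALR,MC}.

\subsection{Optimal and triangular transport maps}
We use two known results.

\begin{theorem}[{\cite{brenier}, \cite[Corollary 5.23]{villani}}]\label{brenier}
For every compactly supported probability measure $\mu$ there is an $r$-a.e.\ unique gradient of a convex function $T_\mu$ with $(T_\mu)_\#r=\mu$. If $\mu_n\to\mu$ weakly, with supports in a common ball, then $T_{\mu_n}\to T_\mu$ in $L^2(r)$.
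\end{theorem}

The LOT is the stable transform $p\mapsto T_p$. For $d=1$ it is the CDT.

\begin{theorem}[{\cite{knothe,rosenblatt,BKM}; see also \cite{BPP}}]\label{knothe}
For $p\in\mP_d$ there is an a.e.\ unique map $R^p:(0,1)^d\to\R^d$ that pushes Lebesgue measure to $p$ and whose $i$th component depends only on $u_1,\dots,u_i$ and is non-decreasing in $u_i$. It is injective outside a null set. If $p_n\to p$ in $L^1$, then $R^{p_n}\to R^p$ in measure.
\end{theorem}

The \emph{Knothe--Rosenblatt transform} is the continuous transform $\KR(p)=R^p\circ(R^r)^{-1}$. Let $\U$ be the group of all $h\in\Diff$ whose Jacobian is everywhere lower triangular with positive diagonal. These are the $C^1$ maps for which $h_i$ depends only on $x_1,\dots,x_i$ and is an increasing diffeomorphism of $\R$ in the variable $x_i$. Hence $\U$ is convex. Uniqueness in Theorem \ref{knothe} gives $\U\subset\Gamma(\KR)$. Both $\KR$ and $\U$ depend on an ordered basis of $\R^d$, which need not be orthogonal.

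\section{Convex groups and generative models in one dimension}\label{oneD}

Let $d=1$ and let $C\subset\R$ be closed. We call the components of $\R\setminus C$ \emph{gaps}. A \emph{link} is an affine bijection $\gamma:I\to J$ between two gaps, which may coincide. For a set $\Lambda$ of links, put
\[
\mathcal Z(C,\Lambda)=\{h\in\Diff\mid h'>0,\ h|_C=\id,\ h\circ\gamma=\gamma\circ h\text{ for all }\gamma\in\Lambda\},
\]
where the last identity is required on the domain of $\gamma$.

\begin{theorem}\label{line}
Give $\Diff$ the topology of locally uniform convergence. Its closed convex subgroups are exactly $\Ha$ and the groups $\mathcal Z(C,\Lambda)$. Moreover, a group $\cH\ne\Ha$ that is convex on compact sets is dense in some $\mathcal Z(C,\Lambda)$, and the two groups have the same restrictions to every finite set.
\end{theorem}

\subsection{Examples}

\begin{example}
The closed convex groups without a common fixed point are the translations, $\Ha$, the group of all increasing diffeomorphisms, and, for each $c>0$, the group of periodic warps $\{h\mid h(x+c)=h(x)+c\}$. Indeed, here $C=\emptyset$, and we may take for $\Lambda$ all affine bijections commuting with the group. An affine map that is not a translation has a unique fixed point, which the group would fix. So $\Lambda$ is a closed group of translations.
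\end{example}

\begin{example}
With $C=\{0\}$ one obtains, among others, the odd warps and the self-similar warps $\{h\mid h'>0,\ h(2x)=2h(x)\}$. Like the periodic warps, these do not appear in \cite[Example 1]{ALR}.
\end{example}

\subsection{Proofs of Section \ref{oneD}}

\begin{proof}[Proof of Theorem \ref{line}]
The listed sets are groups, and they are closed and convex because links are affine. It remains to prove the last assertion.

Let $\cH\ne\Ha$ be convex on compact sets. Its elements are increasing, since otherwise a convex combination with $\id$ would identify $0$ and $1$. Let $C$ be the set of common fixed points of $\cH$, and let $\Lambda$ consist of all links that commute with $\cH$. Then $\cH\subset\mathcal Z:=\mathcal Z(C,\Lambda)$. By Lemma \ref{orbits}, the orbits outside $C$ are open intervals, so they are the gaps.

For $x,y\notin C$, write $x\sim y$ if $h'(x)=h'(y)$ for all $h\in\cH$. By the chain rule, $x\sim y$ implies $h(x)\sim h(y)$ for $h\in\cH$.

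\emph{Step 1: if $x\sim y$, then $y=\gamma(x)$ for some $\gamma\in\Lambda$.}
The orbit $O\subset\R^2$ of $(x,y)$ projects onto the gaps $I\ni x$ and $J\ni y$. If $O$ is one-dimensional, it is the graph of a link, and this link belongs to $\Lambda$ because $O$ is invariant. Otherwise $O$ is open. Since $h'(\tilde x)=h'(\tilde y)$ for all $(\tilde x,\tilde y)\in O$, every $h\in\cH$ is then affine on $I$ and on $J$, with the same slope. If $C\neq\emptyset$, choose finite endpoints $c_I,c_J$ of these gaps. Then
\[
(h(x),h(y))=(c_I,c_J)+h'(x)\,(x-c_I,\ y-c_J),
\]
so $O$ lies in a line, a contradiction. If $C=\emptyset$, then $\cH$ is an open subgroup of the connected group $\Ha$, again a contradiction.

\emph{Step 2: the affine hull of an orbit.}
For $\mathbf x\in(\R\setminus C)^n$, write the affine hull of the orbit $\cH\mathbf x$ as $\mathbf x+V(\mathbf x)$, and put
\[
E(\mathbf x)=\{u\in\R^n\mid u_j=\gamma'u_i\text{ whenever }x_j=\gamma(x_i),\ \gamma\in\Lambda\}.
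\]
For $g\in\mathcal Z$ we have $g\mathbf x-\mathbf x\in E(\mathbf x)$ and $E(g\mathbf x)=E(\mathbf x)$. In particular $V(\mathbf x)\subset E(\mathbf x)$. Let $s$ be the number of $\sim$-classes among $x_1,\dots,x_n$. By Step 1, $\dim E(\mathbf x)\le s$.

By Lemma \ref{orbits}, $V(\mathbf x)$ is the tangent space of the orbit at each of its points. Hence it is invariant under the matrices $\operatorname{diag}(h'(x_1),\dots,h'(x_n))$, $h\in\cH$. The algebra that they generate contains the coordinate projection onto each $\sim$-class. None of these projections annihilates $V(\mathbf x)$, since no $x_i$ is fixed by $\cH$. Thus $\dim V(\mathbf x)\ge s$, and $V(\mathbf x)=E(\mathbf x)$.

\emph{Step 3: interpolation.}
Let $g\in\mathcal Z$ and $g_t=(1-t)\id+tg\in\mathcal Z$. By Step 2, the orbits of the points $g_t\mathbf x$ are open subsets of the same affine space $\mathbf x+E(\mathbf x)$. They are equal or disjoint, and they cover the segment from $\mathbf x$ to $g\mathbf x$. Hence $g\mathbf x\in\cH\mathbf x$. So $g$ agrees with an element of $\cH$ on any given finite set. As all the maps are increasing and $g$ is continuous, $g$ is a locally uniform limit of elements of $\cH$.
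\end{proof}

\section{Transport transforms and generative models in multi-dimensions}\label{multiD}

From now on $d\ge1$ is arbitrary.

\begin{theorem}\label{main}
For a group $\cH\subset\Diff$ the following are equivalent.
\begin{enumerate}
\item[(i)] Some transport transform convexifies $\cH$.
\item[(ii)] $\cH$ is convex on compact sets.
\item[(iii)] Some Borel measurable transport transform $\T$ convexifies $\cH$ and satisfies $\cH\subset\Gamma(\T)$ and $\widehat r=\id$.
\end{enumerate}
\end{theorem}

Theorem \ref{main} follows from the next two results. The first needs no group structure. For convexity of all classes, it answers both multi-dimensional questions of \cite{ALR} quoted in the introduction.

\begin{theorem}\label{necessity}
Suppose that a transport transform $\T$ convexifies $\W\subset\Diff$.
\begin{enumerate}
\item[(a)] $\W$ is convex on compact sets.
\item[(b)] If $\T$ is continuous, then $h_1\circ h_0^{-1}\in\Gamma(\T)$ for all $h_0,h_1\in\W$.
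\end{enumerate}
\end{theorem}

By \eqref{linear}, these two conclusions together are also sufficient. The second result says that every convex group has its own cumulative distribution function.

\begin{theorem}\label{cdf}
Let $\cH\subset\Diff$ be a group that is convex on compact sets. There is a Borel function $(p,x)\mapsto F_p(x)$ on $\mP_d\times\R^d$ such that each $F_p$ pushes $p$ to Lebesgue measure on $[0,1]$, is injective outside a $p$-null set, and satisfies
\[
F_{h_\#p}\circ h=F_p\qquad(h\in\cH).
\]
\end{theorem}

The transform in Theorem \ref{main}(iii) is then given by the formula of the CDT, $\widehat p=F_p^{-1}\circ F_r$.

\subsection{Examples}

\begin{example}\label{twisted}
A convex group need not be triangular, even if it is transitive. So Theorem \ref{main} cannot be deduced from Theorem \ref{knothe} by a choice of basis. On $\R^3=\C\times\R$ put $\varphi=t-|z|^2/2$ and
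\[
h_{w,s}(z,t)=\big(z+e^{i\varphi}w,\ t+s+\operatorname{Re}(\bar ze^{i\varphi}w)\big),\qquad (w,s)\in\C\times\R .
\]
The family is convex, because it is affine in $(w,s)$. In the coordinates $(z,\varphi)$ it reads $(z,\varphi)\mapsto(z+e^{i\varphi}w,\ \varphi+s-|w|^2/2)$, so it is a transitive group.

If it were triangular in some basis, there would be a functional $\ell=\operatorname{Re}(\bar az)+bt\neq0$ such that every $\ell\circ h_{w,s}$ is constant on the level planes of $\ell$. Then $(\bar a+b\bar z)e^{i\varphi}$ would be constant on these planes. But its modulus varies there if $b\ne0$, and its argument varies if $b=0$.
\end{example}

\begin{example}
Theorem \ref{necessity}(b) can fail for a single template. Let $p=r$ be uniform on the unit ball, $d\ge2$, and let $\W$ consist of the linear maps in $\U$. The LOT sends $A_\#p$ to $(AA^T)^{1/2}$. The transformed class is the convex set of positive definite matrices, although \eqref{comp} fails.
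\end{example}

\subsection{Proofs of Section \ref{multiD}}
We regard elements of $L^2(r;\R^d)$ as random variables on $(\R^d,r)$. Suppose that $\widehat\GM_{p,\W}$ is convex, let $h_0,h_1\in\W$, and put $X_i=\T((h_i)_\#p)$ for $i=0,1$. Then for each $t\in(0,1)$ there is $h_t\in\W$ such that
\begin{equation}\label{segment}
X_t:=(1-t)X_0+tX_1\quad\text{has law}\quad(h_t)_\#p .
\end{equation}
We assume nothing about the dependence of $h_t$ on $t$.

\subsubsection{Proof of Theorem \ref{necessity}}

\begin{proof}[Proof of part (a)]
We use a template with very narrow spikes. Let $K$ be a nonempty compact set, and let $(x_n)$ be a sequence in $K$ having every point of $K$ as a cluster point. Let $w_n=c\,2^{-3^n}$, with $c$ such that $\sum_{n\ge1}w_n=1$. Then $\sum_{j>n}w_j=o(w_n^2)$. Let $u_n$ be the uniform density on the ball $B(x_n,\delta_n^4)$, where the numbers $\delta_n>0$ are chosen recursively so that
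\begin{equation}\label{delta}
\delta_n\Big(1+\Big\|\sum_{j<n}w_ju_j\Big\|_\infty\Big)\le\frac{w_n^2}{n}.
\end{equation}
Apply \eqref{segment} to $p=\sum_nw_nu_n\in\mP_d$. Let $Y=(X_0,X_1)$, let $Y'=(X'_0,X'_1)$ be an independent copy, and use the norm $\|(a,b)\|=\max(|a|,|b|)$. Put
\[
f_n(t)=w_n^{-2}\Pr\big(|X_t-X_t'|\le\delta_n^3\big).
\]
For fixed $t$ the map $h_t$ is locally Lipschitz, so $h_t(B(x_n,\delta_n^4))$ has diameter at most $\delta_n^3$ for large $n$. Hence $\liminf_n f_n(t)\ge1$.

Suppose that $\|(a,b)\|>\delta$, with $\delta\le1/2$. If the set of $t\in[0,1]$ with $|(1-t)a+tb|\le\delta^3$ is nonempty, then $|b-a|\ge\delta/2$. So this set has length at most $4\delta^2$. By Fubini's theorem, for large $n$,
\[
\int_0^1f_n(t)\,dt\le w_n^{-2}\big(\Pr(\|Y-Y'\|\le\delta_n)+4\delta_n^2\big).
\]
Fatou's lemma and \eqref{delta} now give $\Pr(\|Y-Y'\|\le\delta_n)\ge w_n^2/2$ for large $n$. Conditioning on $Y'$, we find a bounded sequence $(a_n,b_n)$ with
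\[
\Pr\big(\|Y-(a_n,b_n)\|\le\delta_n\big)\ge w_n^2/2 .
\]

Fix any $t\in[0,1]$, and let $B_n$ be the closed ball of radius $\delta_n$ about $(1-t)a_n+tb_n$. Then $p(h_t^{-1}B_n)\ge w_n^2/2$. The set $h_t^{-1}B_n$ has volume $O(\delta_n)$. By \eqref{delta} and the choice of the weights, the terms $w_ju_j$ with $j\ne n$ give it total mass $o(w_n^2)$. So for large $n$ it meets $B(x_n,\delta_n^4)$, and therefore
\[
h_t(x_n)-(1-t)a_n-tb_n\longrightarrow0 .
\]
Using this for $0$, $1$ and $t$ gives $h_t(x_n)-(1-t)h_0(x_n)-th_1(x_n)\to0$. Hence $h_t=(1-t)h_0+th_1$ on $K$.
\end{proof}

Call $p\in\mP_d$ \emph{separated} if distinct relatively clopen subsets of $\supp p$ have distinct masses.

\begin{lemma}\label{separated}
Let $p$ be separated and assume \eqref{segment}. If $\{x\}$ is a connected component of $\supp p$, then $h_t(x)=(1-t)h_0(x)+th_1(x)$. If $\supp p$ is totally disconnected, then $h_0^{-1}(X_0)=h_1^{-1}(X_1)$ almost surely.
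\end{lemma}

\begin{proof}
Let $\sigma$ be the law of $(X_0,X_1)$, let $S=\supp\sigma$, and put $\pi_t(a,b)=(1-t)a+tb$. The continuous map $z_t=h_t^{-1}\circ\pi_t|_S$ sends the compact set $S$ onto $\supp p$ and pushes $\sigma$ to $p$.

Let $A\subset\supp p$ be clopen, let $s\in[0,1]$, and put $U=z_s^{-1}(A)$. The compact sets $\pi_t(U)$ and $\pi_t(S\setminus U)$ are disjoint for $t=s$, hence for all $t$ near $s$. For such $t$, the set $z_t(U)$ is clopen in $\supp p$ and its preimage is $U$. Its mass is therefore $\sigma(U)=p(A)$, so it equals $A$. Thus $z_t^{-1}(A)$ is locally constant in $t$, and hence constant.

A component of a compact metric space is the intersection of the clopen sets containing it. So if $\{x\}$ is a component, the nonempty set $z_t^{-1}(x)$ does not depend on $t$. Any $(a,b)$ in it satisfies $\pi_t(a,b)=h_t(x)$ for all $t$, which gives the first claim. If all components are points, then $z_0=z_1$ on $S$, which is the second.
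\end{proof}

\begin{proof}[Proof of part (b)]
By Lemma \ref{separated},
\[
\T\big((h_1)_\#p\big)=h_1\circ h_0^{-1}\circ\T\big((h_0)_\#p\big)
\]
for every separated $p$ with totally disconnected support. Push-forward by a diffeomorphism is an $L^1$ isometry of $\mP_d$ onto itself. So it suffices to approximate any $p$ in $L^1$ by such signals supported in $\supp p$.

Let $q$ be the normalized restriction of $p$ to a compact subset of $(\R\setminus\mathbb Q)^d$ of mass close to $1$. Its support $E$ is totally disconnected and has countably many clopen subsets. For clopen sets $A\ne A'$, the map $f\mapsto\int(1_A-1_{A'})fq$ is a nonzero continuous functional on $C(E)$. By Baire's theorem there are functions $f$, arbitrarily close to $1$, outside the kernels of all these functionals. After normalization, $fq$ is separated.
\end{proof}

\subsubsection{Proof of Theorem \ref{cdf}}
On the line, the distribution function is an affine function of $\int\operatorname{sign}(x-y)p(y)\,dy$. Replacing the sign by $(x-y)/|x-y|$ gives the spatial ranks of multivariate statistics \cite{chaudhuri,koltchinskii}, which are invariant under $\Ha$. We construct a sign that is invariant under $\cH$. We then split $\R^d$ repeatedly according to the resulting ranks, much as colour refinement splits the vertices of a graph, and show that this separates almost all points.

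For $x,y\in\R^d$ put
\[
\Delta(x,y)=\{h(x)-h(y)\mid h\in\cH\},\qquad m(x,y)=\dim\spn\Delta(x,y).
\]
The function $m$ is lower semicontinuous and vanishes exactly on the diagonal.

\begin{lemma}\label{sign}
There are a Borel map $\theta:\R^d\times\R^d\to\R^d$ with $|\theta|\le1$, and a function $\kappa\ge0$, such that for all $x,y\in\R^d$ and $h\in\cH$
\[
\theta(y,x)=-\theta(x,y),\quad \theta(h(x),h(y))=\theta(x,y),\quad \theta(x,y)\cdot(x-y)\ge\kappa(x,y).
\]
For each $k\ge1$, the restriction of $\kappa$ to $\{m=k\}$ is positive and lower semicontinuous.
\end{lemma}

\begin{proof}
Set $\theta=0$ and $\kappa=0$ on the diagonal, and let $x\ne y$. By Lemma \ref{orbits}, $\Delta(x,y)$ is a linear image of a relatively open convex set, so it is convex and relatively open. It does not contain $0$. Hence the compact set
\[
\Theta(x,y)=\{\eta\in\spn\Delta(x,y)\mid |\eta|=1,\ \eta\cdot v\ge0\text{ for all }v\in\Delta(x,y)\}
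\]
is nonempty. A linear functional that is non-negative on a relatively open convex set and vanishes at one of its points vanishes on the whole set. So $\eta\cdot(x-y)>0$ for all $\eta\in\Theta(x,y)$. Let $\kappa(x,y)>0$ be the minimum of these numbers.

Let $\eta^*$ be the lexicographically largest element of $\Theta(x,y)\cup-\Theta(x,y)$. Define $\theta(x,y)=\operatorname{sign}(\eta^*\cdot(x-y))\,\eta^*$. This is the only one of $\pm\eta^*$ that lies in $\Theta(x,y)$. The three displayed properties follow, because $\Theta(y,x)=-\Theta(x,y)$ and $\Theta(h(x),h(y))=\Theta(x,y)$.

If the vectors $h_i(x)-h_i(y)$, $i\le k$, form a basis of $\spn\Delta(x,y)$, then the same $h_i$ give bases at all nearby points of $\{m=k\}$. So the span varies continuously on $\{m=k\}$, and $\Theta$ has closed graph over this Borel set. It follows that $\kappa$ is lower semicontinuous there. It also follows that $\Theta$ is a Borel map into the space of compact sets. The lexicographic maximum is a Borel function on that space, so $\theta$ is Borel.
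\end{proof}

Let $\mu$ be any compactly supported probability measure. We define labels $c_n(\mu,x)\in\mathbb Z^d$ recursively. Let $A_0(x)=\R^d$, and in general
\[
A_n(x)=\{y\mid c_j(\mu,y)=c_j(\mu,x)\text{ for }1\le j\le n\}.
\]
Let $\mu_n^x$ be the normalized restriction of $\mu$ to $A_n(x)$, or the zero measure if $\mu(A_n(x))=0$. Put
\[
\rho_n(x)=\int\theta(x,y)\,d\mu_n^x(y),\qquad c_{n+1}(\mu,x)=\lfloor2^n\rho_n(x)\rfloor,
\]
with integer parts taken coordinatewise. Write $c=(c_1,c_2,\dots)$. Let $\mu^x$ be the weak limit of $\mu_n^x$ if this limit exists and is a probability measure, and let $\mu^x=\delta_x$ otherwise.

All these objects are jointly Borel in $(\mu,x)$, because $(\mu,x)\mapsto\int f(\mu,x,y)\,d\mu(y)$ is Borel for every bounded Borel $f$. Induction on $n$ and invariance of $\theta$ give
\begin{equation}\label{invariance}
c(h_\#\mu,h(x))=c(\mu,x),\qquad (h_\#\mu)^{h(x)}=h_\#(\mu^x)\qquad(h\in\cH).
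\end{equation}
If $X$ has law $\mu$, then $\mu^X$ is the conditional law of $X$ given $c(\mu,X)$, by the martingale convergence theorem.

\begin{lemma}\label{drop}
Let $k\ge1$ and suppose that $m\le k$ on $(\supp\mu)^2$. Then $m\le k-1$ on $(\supp\mu^x)^2$ for $\mu$-a.e.\ $x$.
\end{lemma}

\begin{proof}
Let $X$ have law $\mu$. Let $\mathcal F_n$ be generated by $c_1(\mu,X),\dots,c_n(\mu,X)$, and put $M_n=\E[X\mid\mathcal F_n]$. Since $\theta$ is odd, $\E[\rho_n(X)\mid\mathcal F_n]=0$ and
\begin{align*}
\frac12\,\E\iint\theta(y,z)\cdot(y-z)\,&d\mu_n^X(y)\,d\mu_n^X(z)=\E[\rho_n(X)\cdot X]\\
&=\E[\rho_n(X)\cdot(X-M_{n+1})]+\E[\rho_n(X)\cdot(M_{n+1}-M_n)].
\end{align*}
The first term on the last line is $O(2^{-n})$, because $\rho_n(X)$ is within $\sqrt d\,2^{-n}$ of an $\mathcal F_{n+1}$-measurable vector. The second tends to $0$, because the bounded martingale $M_n$ converges in $L^1$.

The set $\{m=k\}$ is relatively open in $(\supp\mu)^2$. So $\kappa1_{\{m=k\}}$ is non-negative and lower semicontinuous on this compact set, and it is bounded above by $\theta(y,z)\cdot(y-z)$. Weak convergence and Fatou's lemma yield
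\[
\E\iint\kappa\,1_{\{m=k\}}\,d\mu^X\,d\mu^X=0 .
\]
Thus, almost surely, the relatively open set $\{m=k\}$ is null for $\mu^X\otimes\mu^X$, and so it misses the support of this measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cdf}]
Repeat the construction $d$ times. For $p\in\mP_d$ put $\nu_0(x)=p$ and
\[
C_j(p,x)=c(\nu_{j-1}(x),x),\qquad \nu_j(x)=(\nu_{j-1}(x))^x\qquad(1\le j\le d).
\]
Let $X$ have law $p$. We claim that $\nu_j(X)$ is the conditional law of $X$ given $C_1(p,X),\dots,C_j(p,X)$, and that $m\le d-j$ on $(\supp\nu_j(X))^2$ almost surely. This is clear for $j=0$. Assume it for $j-1$, and condition on the first $j-1$ codes. Then $\nu_{j-1}(X)$ is a fixed measure $\nu$, the variable $X$ has law $\nu$, and $C_j(p,X)=c(\nu,X)$. Conditioning further on this code gives $\nu^X=\nu_j(X)$, and Lemma \ref{drop} applies to $\nu$. This proves the claim.

For $j=d$, the claim says that $\nu_d(X)$ is a point mass. So $X$ is almost surely a Borel function of its $d$ codes. Compose $(C_1,\dots,C_d)$ with a fixed Borel injection of the space of codes into $\R$, and call the result $s(p,x)$. The function $s(p,\cdot)$ is injective outside a $p$-null set, so its law has no atoms. Hence
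\[
F_p(x)=p\big(\{y\mid s(p,y)\le s(p,x)\}\big)
\]
is uniformly distributed on $[0,1]$ and is injective outside a $p$-null set. It is jointly Borel, and it is invariant by \eqref{invariance}.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{necessity}(a). Assume (ii). An injective Borel map has a Borel inverse, so $F_p$ has an inverse $F_p^{-1}$ defined a.e.\ on $[0,1]$. Then $\widehat p=F_p^{-1}\circ F_r$ is a transport transform with $\widehat r=\id$. Invariance gives $F_{h_\#p}^{-1}=h\circ F_p^{-1}$ a.e., so $\cH\subset\Gamma(\T)$. By \eqref{linear}, $\T$ convexifies $\cH$. Finally, for each bounded Borel $\psi:\R^d\to\R^d$, the quantity
\[
\langle\widehat p,\psi\rangle_{L^2(r)}=\int x\cdot\psi\big(F_r^{-1}(F_p(x))\big)\,p(x)\,dx
\]
is Borel in $p$. Since $L^2(r;\R^d)$ is separable, $\T$ is Borel.
\end{proof}

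\section{Continuous and stable transforms}\label{regular}

The transform of Theorem \ref{main} is only measurable. In applications one wants continuity, and one wants to keep the translations and scalings that the LOT already handles. Under these requirements the best transforms are explicit.

\begin{theorem}\label{universal}
\begin{enumerate}
\item[(a)] Let $\T$ be a continuous transport transform that convexifies $\Ha$. There is a basis of $\R^d$, depending only on $\T$, in which every set $\W$ convexified by $\T$ satisfies $\W\subset\U\circ h_0$ for all $h_0\in\W$. The transform $\KR$ in this basis convexifies all these sets.
\item[(b)] Let $\cH\subset\Diff$ be a group containing the translations. If any transport transform convexifies $\cH$, then in some basis $\cH\subset\U$ and $\KR$ convexifies $\cH$.
\end{enumerate}
\end{theorem}

The proof of (b) shows that $\cH\subset\U$ already follows from convexity of the transformed class of one particular $C^\infty$ template.

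The restriction to $\Ha$ found in \cite{ALR} turns out to be shared by every transform that has no preferred directions.

\begin{corollary}\label{isotropy}
Let $d\ge2$, let $r$ be radial, and let $\T$ be as in Theorem \ref{universal}(a). Suppose that $\T(R_\#p)=R\circ\widehat p\circ R^{-1}$ for all $p$ and all $R\in SO(d)$. Then every set $\W$ convexified by $\T$ satisfies $\W\subset\Ha\circ h_0$ for all $h_0\in\W$.
\end{corollary}

\subsection{Stable transforms}
For $d\ge2$ the transform $\KR$ is not stable (see \cite{BPP}), so a small displacement of mass can change it substantially. We now determine how much of $\U$ a stable transform can keep.

\begin{definition}
Let $0\le k\le d$, $l=d-k$ and $N\ge1$. Write points of $\R^d$ as $(x,y)\in\R^k\times\R^l$. Give $y_j$ the weight $N^{j-1}$. Let $\Pi_j$ be the space of real polynomials in $y_1,\dots,y_{j-1}$ of weighted degree at most $N^{j-1}$. Let $\G_{k,N}$ consist of the maps
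\[
(x,y)\mapsto\big(f_1(x_1),\dots,f_k(x_k),\ a_1y_1+q_1,\ \dots,\ a_ly_l+q_l(y_1,\dots,y_{l-1})\big),
\]
where the $f_i$ are increasing $C^1$ diffeomorphisms of $\R$, $a_j>0$ and $q_j\in\Pi_j$.
\end{definition}

Substituting such a map into a polynomial in $y$ does not raise its weighted degree. It follows that $\G_{k,N}$ is a convex group. It contains $\Ha$. Note that $\Pi_j$ contains all polynomials in $y_1,\dots,y_{j-1}$ of ordinary degree at most $N$.

\begin{definition}
For $p\in\mP_d$, let $F_{p,i}$ and $Q_{p,i}$ be the usual distribution and quantile functions of the marginal of $x_i$. Let $g_{p,j}(y)$ be the component of $y_j$ orthogonal to $\Pi_j$ in $L^2(p)$, divided by its norm, and let $g_p=(g_{p,1},\dots,g_{p,l})$. Put
\begin{align*}
\Phi_p(x,y)&=\big(F_{p,1}(x_1),\dots,F_{p,k}(x_k),\ g_p(y)\big),\\
\Psi_p(x,y)&=\big(Q_{p,1}(x_1),\dots,Q_{p,k}(x_k),\ g_p^{-1}(y)\big).
\end{align*}
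With $T_\mu$ as in Theorem \ref{brenier}, define
\[
\ST_{k,N}(p)=\Psi_p\circ T_{p^*},\qquad p^*=(\Phi_p)_\#p .
\]
\end{definition}

The map $g_p$ is well defined, since a nonzero polynomial is nonzero in $L^2(p)$. The normalization $\Phi_p$ combines two standard operations: it passes to the copula when $k=d$, and it is Cholesky whitening when $k=0$ and $N=1$.

\begin{theorem}\label{stable}
\begin{enumerate}
\item[(a)] $\ST_{k,N}$ is a stable transport transform, and $\G_{k,N}\subset\Gamma(\ST_{k,N})$.
\item[(b)] Let $\T$ be a stable transport transform that convexifies $\Ha$. There are a basis of $\R^d$ and integers $k,N$, depending only on $\T$, such that every set $\W$ convexified by $\T$ satisfies $\W\subset\G_{k,N}\circ h_0$ for all $h_0\in\W$. The transform $\ST_{k,N}$ in this basis convexifies all these sets.
\end{enumerate}
\end{theorem}

Thus $\W$ and $\Ha$ are convexified by a common stable transform if and only if $\W$ is convex on compact sets and, in some basis, lies in a coset $\G_{k,N}\circ h_0$.

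\begin{example}
For $d=2$ we have $\G_{1,N}\subset\G_{2,N}$. So only two kinds of models remain for images:
\[
(x_1,x_2)\mapsto\big(f_1(x_1),f_2(x_2)\big)\qquad\text{and}\qquad (y_1,y_2)\mapsto\big(a_1y_1+b,\ a_2y_2+q(y_1)\big),
\]
where $q$ is a polynomial of degree at most $N$.
\end{example}

\subsection{Proofs of Section \ref{regular}}

\subsubsection{Proofs of Theorem \ref{universal} and Corollary \ref{isotropy}}

\begin{lemma}\label{matrices}
Let $L\subset GL_d(\R)$ be a closed subgroup with no nontrivial element of finite order. Put $\mathcal N=\{B\mid I+tB\in L\text{ for all }t\in[0,1]\}$. In some basis of $\R^d$, all matrices $I+B$ with $B\in\mathcal N$ are lower triangular with positive diagonal.
\end{lemma}

\begin{proof}
The Lie algebra $\mathfrak l$ of $L$ contains no $J\ne0$ with $e^{2\pi J}=I$, since such a $J$ generates a circle. A nonzero real semisimple Lie algebra of matrices contains a copy of $\mathfrak{sl}_2(\R)$ or $\mathfrak{su}(2)$, and hence such a $J$. By the Levi decomposition, $\mathfrak l$ is solvable.

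Let $B\in\mathcal N$. Then $\log(I+tB)\in\mathfrak l$ for small $t\ge0$. Expanding in $t$ shows that $B^j\in\mathfrak l$ for all $j\ge1$. Suppose that $B$ has a non-real eigenvalue, with spectral projection $P$. By Hermite interpolation, $J=i(P-\overline P)$ is a real polynomial in $B$ without constant term. So $J\in\mathfrak l$, while $J\ne0$ and $e^{2\pi J}=I$. This is impossible, so the spectrum of $B$ is real.

By Lie's theorem, the solvable Lie algebra generated by $\mathcal N$ has a common eigenvector in $\C^d$. For elements of $\mathcal N$ the eigenvalues are real, so the real or the imaginary part of this vector is a real common eigenvector. Pass to the quotient by it and repeat. This gives the basis. The diagonal of $I+B$ is positive because $I+tB$ is invertible for all $t\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}(a)]
Write $\Gamma=\Gamma(\T)$. Theorem \ref{necessity}(b) gives $\Ha\subset\Gamma$. If $g_n\to g$ in $\Diff$ for the $C^1_{\rm loc}$ topology, then $(g_n)_\#p\to g_\#p$ in $L^1$. This follows from the change of variables formula for continuous $p$, and by approximation in general. Hence $\Gamma$ is closed in $\Diff$ for this topology. In particular $L=\Gamma\cap GL_d(\R)$ is closed. For $g\in\Gamma$ and $x\in\R^d$, the maps $z\mapsto n(g(x+z/n)-g(x))$ lie in $\Gamma$ and converge to $Dg(x)$. So $Dg(x)\in L$.

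If $A\in L$ has finite order, averaging gives a signal $p$ with $A_\#p=p$. Then $\widehat p=A\widehat p$, so $A$ fixes a set of positive volume, and $A=I$. Thus Lemma \ref{matrices} applies to $L$, and we fix the basis that it provides.

Call a $C^1$ vector field $v$ \emph{admissible} if, for every $t\in[0,1]$ and every compact set $K$, the map $\id+tv$ agrees on $K$ with an element of $\Gamma$. For such a field, $Dv(x)\in\mathcal N$ for all $x$. Now let $\T$ convexify $\W$, and let $h,h_0\in\W$. By the two parts of Theorem \ref{necessity},
\begin{equation}\label{admissible}
g=h\circ h_0^{-1}\in\Gamma\qquad\text{and}\qquad g-\id\ \text{ is admissible}.
\end{equation}
Hence $g\in\U$. Since $\U\subset\Gamma(\KR)$, Theorem \ref{necessity}(a) and \eqref{linear} show that $\KR$ convexifies $\W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}(b)]
Let $b_1,\dots,b_d$ be the standard basis and $E=\{0\}\cup\{b_i/n\mid i\le d,\ n\ge1\}$. Choose a bounded sequence of disjoint closed balls in $\R^d\setminus E$ whose radii tend to zero and which accumulate exactly on $E$. Let $p\in\mP_d$ be a sum of smooth bumps having these balls as supports. Take their masses $m_n$ to decrease so fast that $p\in C^\infty$ and $m_{n+1}\le m_n/3$. A clopen subset of $\supp p$ is determined by the balls that it contains, so $p$ is separated. Each point of $E$ is a component of $\supp p$. By Lemma \ref{separated}, the maps in \eqref{segment} satisfy $h_t=(1-t)h_0+th_1$ on $E$, and hence $Dh_t(0)=(1-t)Dh_0(0)+tDh_1(0)$.

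So $L=\{Dh(0)\mid h\in\cH\}$ is convex. Since $\cH$ contains the translations, $L$ is a group and contains every $Dh(x)$. By Lemma \ref{orbits}, applied to the orbit of a basis under $L$, it is open in its affine hull. It is therefore a locally closed subgroup of $GL_d(\R)$, hence closed. If $A\in L$ and $A^n=I$, then $P=\frac1n\sum_{j=1}^nA^j\in L$ satisfies $AP=P$, so $A=I$. Lemma \ref{matrices} now gives $\cH\subset\U$ in some basis. As before, $\KR$ convexifies $\cH$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{isotropy}]
The transform also convexifies $R\circ\W\circ R^{-1}$ for each $R\in SO(d)$. Let $g=h\circ h_0^{-1}$ with $h,h_0\in\W$. The last vector of the basis in Theorem \ref{universal}(a) is an eigenvector of $R\,Dg(x)R^{-1}$ for every $R$. So every nonzero vector is an eigenvector of $Dg(x)$, and $Dg(x)=a(x)I$ with $a(x)>0$. Then $g_i$ depends only on $x_i$, and $a(x)=g_1'(x_1)=g_2'(x_2)$ is constant.
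\end{proof}

\subsubsection{Proof of Theorem \ref{stable}}

\begin{proof}[Proof of part (a)]
We have $\Psi_p\circ\Phi_p=\id$ $p$-a.e., so $\ST_{k,N}$ is a transport transform. Let $h\in\G_{k,N}$. The function $g_{h_\#p,j}\circ h$ has the form $ay_j+q$ with $a>0$ and $q\in\Pi_j$. In $L^2(p)$ it has norm one and is orthogonal to $\Pi_j\circ h=\Pi_j$. So it equals $g_{p,j}$. Together with the usual rules for distribution and quantile functions, this gives
\[
\Phi_{h_\#p}\circ h=\Phi_p,\qquad (h_\#p)^*=p^*,\qquad \Psi_{h_\#p}=h\circ\Psi_p .
\]
Hence $h\in\Gamma(\ST_{k,N})$.

Let $p_n\to p$ weakly in $\mP_d$, with supports in a common ball. All moments converge, so the coefficients of $g_{p_n}$ and $g_{p_n}^{-1}$ converge to those of $g_p$ and $g_p^{-1}$. The marginal distribution functions converge uniformly, since their limits are continuous. Hence $p_n^*\to p^*$ weakly, with bounded supports, and $T_{p_n^*}\to T_{p^*}$ in $L^2(r)$.

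We have $Q_{p_n,i}(u_n)\to Q_{p,i}(u)$ whenever $u_n\to u$ and $u\in(0,1)$ is a continuity point of $Q_{p,i}$. The first $k$ components of $T_{p^*}$ are uniformly distributed, so they almost surely avoid the discontinuities. Passing to a.e.\ convergent subsequences, we see that $\ST_{k,N}(p_n)\to\ST_{k,N}(p)$ in measure. These maps are uniformly bounded, so they converge in $L^2(r)$.
\end{proof}

For part (b) we need a form of the classical criterion for a constant coefficient system to be of finite type; compare \cite{spencer,smith}. Let $V$ be a space of $C^1$ vector fields on $\R^n$ that is closed in $C^1_{\rm loc}$ and invariant under translations and positive dilations of the variable. Let $V_j$ be the complex span of the homogeneous polynomial fields of degree $j$ in $V$. Using the bilinear dot product on $\C^n$, put
\[
\Sigma(V)=\{a\xi^T\mid a,\xi\in\C^n\setminus\{0\},\ (\xi\cdot x)^ja\in V_j\text{ for all }j\ge1\}.
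\]

\begin{lemma}\label{finite}
If $\Sigma(V)=\emptyset$, then there is $N\ge1$ such that all elements of $V$ are polynomials of degree at most $N$.
\end{lemma}

\begin{proof}
Let $M_j$ be the space of homogeneous $P\in\C[\xi]^n$ of degree $j$ with $P(\partial)\cdot v=0$ for all $v\in V_j$. This is the annihilator of $V_j$ under a nondegenerate pairing. Difference quotients give $\partial_iV_{j+1}\subset V_j$, so $M=\bigoplus_{j\ge1}M_j$ is a $\C[\xi]$-module. For $P\in M_j$,
\[
P(\partial)\cdot\big((\xi\cdot x)^ja\big)=j!\,P(\xi)\cdot a .
\]
The hypothesis therefore says that, for each $\xi\ne0$, the vectors $P(\xi)$ with $P\in M$ span $\C^n$. So the polynomials $\det(P_1,\dots,P_n)$, $P_i\in M$, have no common zero except $0$. By the Nullstellensatz, the ideal that they generate contains all monomials of degree greater than some $N\ge1$. By Cramer's rule, this ideal multiplies $\C[\xi]^n$ into $M$. Hence $V_j=0$ for $j>N$.

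Let $v\in V$ be smooth, with homogeneous Taylor terms $v_j$ at $0$. By induction,
\[
v_j=\lim_{s\downarrow0}s^{-j}(v-v_0-\dots-v_{j-1})(s\,\cdot)\in V .
\]
So the derivatives of $v$ of order $N+1$ vanish at $0$, and by translation they vanish everywhere. A general element of $V$ is the limit of its mollifications, which lie in $V$.
\end{proof}

\begin{proof}[Proof of part (b)]
Keep the group $\Gamma$, the basis and the notion of admissible field from the proof of Theorem \ref{universal}(a).

\emph{Step 1: a space of vector fields.}
Say that a continuous map $\phi$ on $\supp p$ is \emph{compatible} with $p$ if $\phi_\#p\in\mP_d$ and $\T(\phi_\#p)=\phi\circ\widehat p$. By stability, a uniform limit $\phi$ of maps compatible with $p$ is compatible with $p$, provided that $\phi_\#p\in\mP_d$.

Let $V$ be the set of $C^1$ fields $v$ with lower triangular Jacobian whose local flow $\phi^v_t$ is compatible with $p$ whenever $t\in\R$, $p\in\mP_d$ and $\phi_t^v$ is defined on $\supp p$. It has three properties.
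\begin{enumerate}
\item[(V1)] $V$ contains every admissible field, and in particular the constants. Indeed, for $t\ge0$ and large $n$, the Euler approximations $(\id+\frac tnv)^n$ agree on $\supp p$ with elements of $\Gamma$, and they converge there uniformly to $\phi_t^v$. For $t<0$, apply this to the time $-t$ and the signal $(\phi^v_t)_\#p$.
\item[(V2)] $V$ is a linear space, closed in $C^1_{\rm loc}$. Scalar multiples only rescale time. For sums, use that $(\phi^v_{t/n}\circ\phi^w_{t/n})^n\to\phi_t^{v+w}$ uniformly on compact subsets of the domain of $\phi_t^{v+w}$. Closedness follows from continuous dependence of the flow on the field.
\item[(V3)] If $g\in\Gamma\cap\U$, $v\in V$, and the field $(Dg)^{-1}(v\circ g)$ is $C^1$, then this field lies in $V$. Indeed, it is triangular and its flow is $g^{-1}\circ\phi_t^v\circ g$.
\end{enumerate}
Since $\Ha\subset\Gamma\cap\U$, the space $V$ is invariant under translations and dilations. Put $\Sigma=\Sigma(V)$. Its elements are lower triangular matrices.

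\emph{Step 2: the trace does not vanish on $\Sigma$.}
Suppose that $a\xi^T\in\Sigma$ and $\xi\cdot a=0$. This matrix is nilpotent and triangular, so $a_i\xi_i=0$ for all $i$. Hence also $\xi\cdot\bar a=0$. After rescaling $a$ and $\xi$, we may assume that $b=\operatorname{Re}a$ and $\ell(x)=\operatorname{Re}(\xi\cdot x)$ are nonzero. For every complex polynomial $f$, the field $v_f(x)=\operatorname{Re}(f(\xi\cdot x)a)$ lies in $V$. As $\xi\cdot v_f=0$, it is constant along its trajectories. Its time-one map is therefore $\id+v_f$, and this map belongs to $\Gamma$.

Let $C\subset\R$ be a symmetric Cantor set of positive length. Let $\varepsilon_n:C\to\{\pm1\}$ record the left or right choice at stage $n$ of its construction. Choose $p\in\mP_d$ such that $\ell_\#p$ is uniform on $C$. The functions $\varepsilon_n\circ\ell$ are then orthonormal in $L^2(p)$. On $\supp p$, the values of $\xi\cdot x$ lie in a compact set $C+i[-R,R]$, which has connected complement. The function $\varepsilon_n(\operatorname{Re}z)$ extends to a locally constant function near this set. By Runge's theorem there are $g_n=\id+v_{f_n}\in\Gamma$ with
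\[
\big|g_n(x)-x-\varepsilon_n(\ell(x))\,b\big|\le1/n\qquad(x\in\supp p).
\]
Since $\varepsilon_n\circ\ell\to0$ weakly in $L^2(p)$, the signals $(g_n)_\#p$ converge weakly to $\frac12p(\cdot-b)+\frac12p(\cdot+b)\in\mP_d$. By stability, their transforms $g_n\circ\widehat p$ converge in $L^2(r)$. So $(g_n)$ is Cauchy in $L^2(p)$, which contradicts orthonormality.

\emph{Step 3: splitting off the freely warped coordinates.}
The conditions defining $\Sigma$ are polynomial equations, homogeneous in $a$ and in $\xi$ separately. Through the Segre embedding they define a projective variety of matrices. By Step 2 it misses the hyperplane $\{\tr=0\}$, so it is finite. Thus $\Sigma$ consists of the nonzero multiples of finitely many distinct rank-one idempotents $e_1,\dots,e_k$, where $k\ge0$.

Let $B=Dv(x_0)$ with $v\in V$. The field $Bx=\lim_n n(v(x_0+x/n)-v(x_0))$ lies in $V$, so $\exp(tB)\in\Gamma\cap\U$. By (V3), conjugation by $\exp(tB)$ permutes the $e_i$. By continuity in $t$ it fixes them. So each $e_i$ commutes with every such $B$. The complex span of these matrices $B$ contains all $e_j$ and $\bar e_j$, so $e_i$ commutes with these too.

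Two commuting rank-one idempotents are equal or have product zero. Hence $e_ie_j=0$ for $i\ne j$. The triangular idempotent $e_i$ has one diagonal entry equal to $1$ and the others equal to $0$, so $\tr(e_i\bar e_i)=1$. Hence $e_i=\bar e_i$. We obtain a real decomposition
\[
\R^d=\operatorname{im}e_1\oplus\dots\oplus\operatorname{im}e_k\oplus Y,\qquad Y=\bigcap_i\ker e_i,
\]
whose summands are preserved by every $Dv(x_0)$.

Intersecting $Y$ with the flag preserved by lower triangular matrices gives a complete flag of $Y$. Choose new coordinates $(x_1,\dots,x_k,y)$ adapted to the decomposition and to this flag. Every $v\in V$ then has the form
\[
v(x,y)=\big(v_1(x_1),\dots,v_k(x_k),\ \tilde v(y)\big),
\]
with $D\tilde v$ lower triangular. As $e_i\in\Sigma$, the space $V$ contains $f(x_i)\,\partial/\partial x_i$ for all real polynomials $f$, and hence for all $f\in C^1(\R)$. So $(0,\tilde v)\in V$ for each $v\in V$.

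Let $\widetilde V=\{\tilde v\mid v\in V\}=\{u\mid(0,u(y))\in V\}$. An element of $\Sigma(\widetilde V)$ would give an element of $\Sigma$ with image in the complexification of $Y$, and there is none. By Lemma \ref{finite}, $\widetilde V$ consists of polynomials of degree at most some $N$. If $Y=0$, take $N=1$.

\emph{Step 4: conclusion.}
Let $\T$ convexify $\W$, let $h,h_0\in\W$, and put $g=h\circ h_0^{-1}$. By \eqref{admissible} and (V1), $g-\id\in V$. So
\[
g(x,y)=\big(f_1(x_1),\dots,f_k(x_k),\ \tilde g(y)\big),
\]
where $\tilde g$ is a triangular polynomial map of degree at most $N$. In the original basis $g\in\Gamma\cap\U$, so the eigenvalues of $Dg$ are positive. Thus the $f_i$ are increasing diffeomorphisms, and $\partial_j\tilde g_j>0$.

Apply (V3) to $g$ and the constant fields with values in $Y$. The columns of $(D\tilde g)^{-1}$ lie in $\widetilde V$, so they are polynomials. Hence both $\partial_j\tilde g_j$ and its reciprocal are polynomials, and $\partial_j\tilde g_j$ is constant. Therefore $g\in\G_{k,N}$. By part (a), Theorem \ref{necessity}(a) and \eqref{linear}, $\ST_{k,N}$ convexifies $\W$.
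\end{proof}

\section{Summary and Open questions}\label{summary}

\subsection{List of contributions}
A set of deformations can be convexified only if it is convex on compact sets, and for groups this is sufficient. For such a group $\cH$ containing $\Ha$, the table shows exactly when a transform of a given kind exists.

\begin{center}
\begin{tabular}{lll}
\hline
Kind of transform & Condition on $\cH$ & A transform that works\\
\hline
continuous & none (always $\cH\subset\U$ in some basis) & $\KR$\\
stable & $\cH\subset\G_{k,N}$ for some basis, $k$, $N$ & $\ST_{k,N}$\\
as in Corollary \ref{isotropy} & $\cH=\Ha$ & LOT\\
\hline
\end{tabular}
\end{center}

\medskip
In dimension one the convex groups themselves are classified up to closure.

\subsection{Open questions}
\begin{enumerate}
\item Can the transform in Theorem \ref{main} always be chosen continuous? Theorem \ref{universal}(b) says yes for groups containing the translations, but it does not cover groups such as that of Example \ref{twisted}.
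\item The LOT is H\"older continuous in the Wasserstein distance for suitable references \cite{DM}. We proved only qualitative stability for $\ST_{k,N}$. Which quantitative bounds hold on nondegenerate signals?
\item Our obstructions concern exact convexity. How close to convex can a stable transform make the classes of a given bounded set of deformations?
\item The Radon CDT \cite{radon} applies a linear operator before transporting, so it is not a transport transform in our sense. Which groups can be convexified by transforms of this wider kind?
\end{enumerate}

\end{document}
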